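# Vector Summarization Coresets in Linear Time via Greedy Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector summarization coreset is a small weighted subset of $n$ weighted points in $\mathbb{R}^d$ whose mean approximates the input mean, up to a squared error of $\varepsilon$ times the variance. The main theorem of Maalouf, Jubran, Tukan and Feldman (2020) constructs one deterministically, with at most $128/\varepsilon$ points, in $O(nd/\varepsilon)$ time, or with twice the error in $O(nd+d\log^2(n)/\varepsilon^2)$ time. Its proof combines a lifting to the unit ball, the Frank–Wolfe convergence theorem, and a recursion.

We give a self-contained proof of a few lines. Cut the total weight into $\lceil 1/\varepsilon\rceil$ equal parts, and take from each part the point that best cancels the error made so far. This yields the optimal size $\lceil 1/\varepsilon\rceil$ in $O(nd)$ time for arbitrary weights. For uniform weights, these bounds were obtained earlier by Har-Peled and Robson through a longer argument.

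## 1 Introduction

Consider points $q_1,\dots,q_n\in\mathbb{R}^d$ with non-negative weights, weighted mean $\mu$ and variance $\sigma^2$. We want to keep only a few of the points, and reweight them so that the mean barely moves. Maalouf, Jubran, Tukan and Feldman [MJTF20] arrive at this task from learning theory. There, $q_i$ lists the losses of the $i$th training example on $d$ queries, so approximating $\mu$ in the Euclidean norm controls the average squared error over the queries.

**Random sampling.** The mean of $k$ independent draws, made according to the weights, has expected squared error $\sigma^2/k$. This is Maurey's argument [Pis81]; see also [IKI94]. It shows that small coresets exist, and the remaining problem is to find one deterministically and quickly.

**Frank–Wolfe.** The deterministic constructions in [FOR17, MJTF20, MJF21] lift the input to the unit ball of $\mathbb{R}^{d+1}$, run the Frank–Wolfe algorithm [Cla10], and map the weights back. Each selected point costs a scan of the whole input. To reduce this cost, [MJTF20] recursively applies the algorithm to the means of groups of points, for $\log n$ rounds.

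**Derandomization.** For *uniform* weights, Worah and Sen [WS07] derandomized the sampling argument in linear time for fixed $\varepsilon$. The closest result to ours is by Har-Peled and Robson [HR24, Lemmas 4.1 and 4.2]. Also for uniform weights, they find $k$ points with squared error at most $\sigma^2/k$ in $O(nd)$ time. They apply conditional expectations to sampling without replacement, which involves the conditional inclusion probabilities of all points and pairs. This first gives $O(dn^3)$ time, and a separate appendix reduces it to $O(nd)$.

**Stratification and greedy choice.** Our proof joins two classical ideas. Cutting the cumulative weight into equal parts, called *strata*, comes from stratified resampling [Kit96], which is known not to increase the variance [DCM05]. Choosing one point from each of several sets, with squared error at most the sum of their variances, is the idea in Cassels' proof of the Shapley–Folkman–Starr theorem [Cas75]; see also [ABMT20]. For sets of two points, its greedy form is the usual choice of signs in halving algorithms [KL19, HR24].

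## 2 Problem Statement: Deterministic Summarization of Weighted Vectors

The main theorem of [MJTF20] consists of their Theorem 5.2 and its faster version, Corollary 6.2. It states that for every weighted set and every $\varepsilon\in(0,1)$, one can deterministically compute a weighted subset of at most $128/\varepsilon$ points whose mean $\tilde\mu$ satisfies

- $\|\tilde\mu-\mu\|^2\le\varepsilon\sigma^2$, in $O(nd/\varepsilon)$ time, or
- $\|\tilde\mu-\mu\|^2\le2\varepsilon\sigma^2$, in $O(nd+d\log^2(n)/\varepsilon^2)$ time.

The original proof relies on the convergence analysis of Frank–Wolfe, and must also control the change in total weight caused by the lifting. Its recursive part (Appendix F there) adds up the *squared* errors of the rounds, whereas the triangle inequality alone would lose another factor of $\log n$. The argument of [HR24] is elementary, but treats only uniform weights.

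This leads to our question: **can a single direct argument give the size, the error and the running time, for arbitrary weights?**

## 3 Our contribution

We give such an argument. It uses only the expansion of a square and the fact that a minimum is at most an average.

(i) A deterministic construction of size $\lceil1/\varepsilon\rceil$ and squared error $\varepsilon\sigma^2$, in $O(nd)$ time; see Theorem 5.1. This implies both guarantees of Section 2, using a different algorithm. **The entire proof is Appendix A.** It needs no lifting, convergence theorem or recursion. Unlike [HR24], it has no pair probabilities and no separate speed-up, since the direct implementation already takes linear time.

(ii) For completeness, a short proof of the randomized guarantee of [MJTF20, Lemma 6.3]; see Lemma 6.1. This is the known selection rule of Nemirovsky and Yudin [NY83], and we claim no novelty for it.

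**Applications.** The deterministic coresets of [MJTF20] for $1$-mean and for dimensionality reduction can now be computed in $O(nd)$ and $O(nd^2)$ time, respectively; see Section 7.

**Table 1: Deterministic vector summarization $\varepsilon$-coresets.** The star marks this paper.

| Weights | Size | Time | Citation | Technique |
|---|---|---|---|---|
| arbitrary | $128/\varepsilon$ | $O(nd/\varepsilon)$ | [MJTF20] | lifting, Frank–Wolfe |
| arbitrary | $256/\varepsilon$ | $O(nd+d\log^2(n)/\varepsilon^2)$ | [MJTF20] | lifting, Frank–Wolfe, recursion |
| uniform | $\lceil1/\varepsilon\rceil$ | $O(nd)$ | [HR24] | derandomized sampling without replacement |
| arbitrary | $\lceil1/\varepsilon\rceil$ | $O(nd)$ | $\star$ | one greedy choice per stratum |

## 4 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_0$ for the number of non-zero entries of $u$. A *distribution vector* is non-negative and has sum $1$. A *weighted set* $(Q,m)$ consists of points $q_1,\dots,q_n\in\mathbb{R}^d$, possibly repeated, and a non-zero vector $m\in[0,\infty)^n$. As in [MJTF20], running times count operations on real numbers.

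**Definition 4.1 (vector summarization $\varepsilon$-coreset [MJTF20]).** For a weighted set $(Q,m)$, put
$$w=\frac{m}{\|m\|_1},\qquad \mu=\sum_{i=1}^n w_iq_i,\qquad \sigma^2=\sum_{i=1}^n w_i\|q_i-\mu\|^2 .$$
A weighted set $(Q,u)$ is a *vector summarization $\varepsilon$-coreset* for $(Q,m)$ if its mean $\tilde\mu=\sum_i u_iq_i/\|u\|_1$ satisfies $\|\tilde\mu-\mu\|^2\le\varepsilon\sigma^2$.

## 5 Vector Summarization Coreset Construction

Algorithm 1 lays the weights side by side along a segment of length $k$, and cuts it at the integers into $k$ strata. A point whose interval is cut belongs to several strata, and $a_{ij}$ is the share of point $i$ in stratum $j$. The mean of each stratum is then replaced by one of its points, while $e_j$ records the accumulated error.

> **Algorithm 1:** Stratified-CoreSet$(Q,m,\varepsilon)$
>
> **Input:** A weighted set $(Q,m)$ of $n$ points in $\mathbb{R}^d$, and $\varepsilon\in(0,1)$.
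>
> **Output:** A distribution vector $u$ as in Theorem 5.1.
>
> 1. $w:=m/\|m\|_1$, $\;k:=\lceil1/\varepsilon\rceil$, $\;e_0:=0\in\mathbb{R}^d$.
> 2. **If** $k\ge n$, **return** $w$.
> 3. Split $[0,k)$ into consecutive half-open intervals $I_1,\dots,I_n$ of lengths $kw_1,\dots,kw_n$.
> 4. Let $a_{ij}$ be the length of $I_i\cap[j-1,j)$. Store only the positive values.
> 5. **For** $j=1,\dots,k$:
>    - $\mu_j:=\sum_i a_{ij}q_i$.
>    - $i_j:=$ an index that minimizes $\|e_{j-1}+q_i-\mu_j\|^2$ among those $i$ with $a_{ij}>0$.
>    - $e_j:=e_{j-1}+q_{i_j}-\mu_j$.
> 6. **Return** $u$, where $u_i:=|\{j: i_j=i\}|/k$.

**Theorem 5.1.** *For every weighted set $(Q,m)$ of $n$ points in $\mathbb{R}^d$ and every $\varepsilon\in(0,1)$, the output $u$ of Algorithm 1 satisfies:*

*(i) $u$ is a distribution vector with $\|u\|_0\le\lceil1/\varepsilon\rceil$,*

*(ii) $(Q,u)$ is a vector summarization $\varepsilon$-coreset for $(Q,m)$, and*

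*(iii) $u$ is computed in $O(nd)$ time.*

**Points inside the unit ball.** If $\|q_i\|\le1$ for all $i$, then $\sigma^2=\sum_iw_i\|q_i\|^2-\|\mu\|^2\le1$, so $\|\sum_i(w_i-u_i)q_i\|^2\le\varepsilon$. Hence the guarantees of [MJTF20, Theorems 5.1 and 6.1] are special cases. Applying this to vectors of losses, with $\varepsilon^2$ in place of $\varepsilon$, gives their $(\varepsilon,\|\cdot\|_2)$-samples with $\lceil1/\varepsilon^2\rceil$ points.

**Optimality of the size.** The usual example is the standard basis of $\mathbb{R}^n$ with uniform weights, for which $\sigma^2<1$. By Cauchy–Schwarz, a distribution vector $u$ with $s$ non-zero entries has squared error $\|u\|^2-1/n\ge1/s-1/n$. If $s<1/\varepsilon$, this exceeds $\varepsilon$ for large $n$.

## 6 Sublinear running time

For uniform weights, randomization removes the dependence on $n$. As in [MJTF20], samples are drawn with replacement and are treated as multisets.

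**Lemma 6.1.** *Let $Q$ consist of $n$ uniformly weighted points in $\mathbb{R}^d$, let $\varepsilon\in(0,1)$, and let $\delta\in(0,0.9]$. In $O(d\log^2(1/\delta)+d\log(1/\delta)/\varepsilon)$ time one can compute a multiset $S$ of $\lceil4/\varepsilon\rceil$ points of $Q$ such that, with probability at least $1-\delta$,*
$$\Big\|\frac1{|S|}\sum_{q\in S}q-\mu\Big\|^2\le9\varepsilon\sigma^2 .$$

The bound in [MJTF20, Lemma 6.3] is $33\varepsilon\sigma^2$, with probability $1-3\delta$. See [BRSS24] for estimators whose running time depends more mildly on $\delta$.

## 7 Applications

The reductions below are variants of those in [FVR16, MJTF20]. Both use the following form of Theorem 5.1.

**Corollary 7.1 (coreset for sums).** *Given $v_1,\dots,v_n\in\mathbb{R}^D$ and $\eta\in(0,1)$, one can compute in $O(nD)$ time a vector $c\in[0,\infty)^n$ with $\|c\|_0\le\lceil1/\eta^2\rceil$ such that, for every $z\in\mathbb{R}^D$,*
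$$\Big|\sum_i(c_i-1)\langle v_i,z\rangle\Big|\le\eta\,\|z\|\sum_i\|v_i\| .$$

**Coreset for $1$-mean.** Here the sum of squared distances to every center must be preserved. The next result strengthens [MJTF20, Theorem 7.1].

**Theorem 7.2.** *Given a weighted set $(Q,m)$ and $\varepsilon\in(0,1)$, one can compute in $O(nd)$ time a vector $u\in[0,\infty)^n$ with $\|u\|_0\le\lceil4/\varepsilon^2\rceil$ such that, for every $x\in\mathbb{R}^d$,*
$$\Big|\sum_i(m_i-u_i)\|q_i-x\|^2\Big|\le\varepsilon\sum_im_i\|q_i-x\|^2 .$$

**Coreset for dimensionality reduction and LMS solvers.** Now the centers are affine $k$-dimensional subspaces, as in [MJTF20, Corollary 7.2]. Following that paper, we charge $O(nd^2)$ time for one SVD, and write $A-\ell$ for the matrix $A$ with $\ell$ subtracted from each row.

**Corollary 7.3.** *Given $A\in\mathbb{R}^{n\times d}$, $k\in[d-1]$ and $\varepsilon\in(0,1)$, one can compute in $O(nd^2)$ time a diagonal matrix $W$ with $O(k^2/\varepsilon^2)$ non-zero entries such that, for every $\ell\in\mathbb{R}^d$ and every $X\in\mathbb{R}^{d\times(d-k)}$ with $X^TX=I$,*
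$$\Big|\,\|W(A-\ell)X\|_F^2-\|(A-\ell)X\|_F^2\Big|\le\varepsilon\|(A-\ell)X\|_F^2 .$$

## 8 Conclusions and Future Work

A greedy step that aims at the global mean may have to search the whole input. A step that aims at the mean of one stratum only has to search that stratum, and the stratum means still average to the global mean. This observation gives the size, error and time bounds together. A natural next step is to extend it to other smooth norms, where an inequality would replace the expansion of the square.

## References

[ABMT20] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.

[BRSS24] B. Bertolotti, M. Russo, C. Schwiegelshohn and S. Shyam. Simple and optimal sublinear algorithms for mean estimation. arXiv:2406.05254.

[Cas75] J. W. S. Cassels. Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem. *Math. Proc. Cambridge Philos. Soc.*, 1975.

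[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 2010.

[DCM05] R. Douc, O. Cappé and E. Moulines. Comparison of resampling schemes for particle filtering. arXiv:cs/0507025.

[FOR17] D. Feldman, S. Ozer and D. Rus. Coresets for vector summarization with applications to network graphs. *ICML*, 2017.

[FVR16] D. Feldman, M. Volkov and D. Rus. Dimensionality reduction of massive sparse datasets using coresets. *NIPS*, 2016.

[HR24] S. Har-Peled and E. W. Robson. No-dimensional Tverberg partitions revisited. *SWAT*, 2024. Lemma numbers refer to arXiv:2306.01678.

[IKI94] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

[Kit96] G. Kitagawa. Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *J. Comput. Graph. Statist.*, 1996.

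[KL19] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

[MJF21] A. Maalouf, I. Jubran and D. Feldman. Introduction to coresets: approximated mean. arXiv:2111.03046.

[MJTF20] A. Maalouf, I. Jubran, M. Tukan and D. Feldman. Faster PAC learning and smaller coresets via smoothed analysis. arXiv:2006.05441.

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[WS07] P. Worah and S. Sen. A linear time deterministic algorithm to find a small subset that approximates the centroid. *Information Processing Letters*, 2007.

## A Proof of Theorem 5.1

**Proof.** If $k\ge n$, then $u=w$ and all three claims are immediate. Assume $k<n$. Claim (i) holds because $u$ is the empirical distribution of $k$ indices.

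**Error.** The intervals $I_i$ partition $[0,k)$, and so do the intervals $[j-1,j)$. Therefore
$$\sum_i a_{ij}=1\quad\text{and}\quad\sum_j a_{ij}=kw_i. \tag{1}$$
In particular $\sum_ia_{ij}(q_i-\mu_j)=0$, so expanding the square gives, for every $y\in\mathbb{R}^d$,
$$\sum_ia_{ij}\|y+q_i-\mu_j\|^2=\|y\|^2+\sum_ia_{ij}\|q_i-\mu_j\|^2. \tag{2}$$
Hence
$$\begin{aligned}
\|e_j\|^2&\le\sum_ia_{ij}\|e_{j-1}+q_i-\mu_j\|^2\\
&=\|e_{j-1}\|^2+\sum_ia_{ij}\|q_i-\mu_j\|^2\\
&\le\|e_{j-1}\|^2+\sum_ia_{ij}\|q_i-\mu\|^2,
\end{aligned}$$
where the first step holds because a minimum is at most an average, the second is (2) with $y=e_{j-1}$, and the third follows from (2) with $y=\mu_j-\mu$.

Summing over $j$ and using (1) gives $\|e_k\|^2\le k\sigma^2$. Also by (1),
$$e_k=\sum_jq_{i_j}-\sum_j\mu_j=k(\tilde\mu-\mu).$$
Thus $\|\tilde\mu-\mu\|^2\le\sigma^2/k\le\varepsilon\sigma^2$, which is (ii).

**Running time.** The endpoints of the two partitions cut $[0,k)$ into at most $n+k-1<2n$ pieces, one for each positive $a_{ij}$. Merging the two sorted lists of endpoints produces these values, in order of $j$, in $O(n)$ time. The loop spends $O(d)$ time on each of them, which gives (iii). $\square$

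## B Proof of Lemma 6.1

**Proof.** Draw $r=\lceil8\ln(1/\delta)\rceil$ independent samples, each of $\lceil4/\varepsilon\rceil$ independent uniform points, and let $y_1,\dots,y_r$ be their means. Let $\rho_j$ be the smallest radius of a closed ball around $y_j$ that contains more than $r/2$ of these means, counted with multiplicity. Return a sample for which $\rho_j$ is smallest.

Put $R=\sqrt\varepsilon\,\sigma$, and call $y_j$ *good* if $\|y_j-\mu\|\le R$. By independence, $\mathbb{E}\|y_j-\mu\|^2\le R^2/4$. By Markov's inequality, $y_j$ is therefore good with probability at least $3/4$ (and surely, if $\sigma=0$). By Hoeffding's inequality, more than half of the means are good with probability at least $1-\exp(-r/8)\ge1-\delta$.

In that event every good mean has $\rho_j\le2R$, so the selected ball has radius at most $2R$. This ball contains a good mean, because two majorities intersect. Its center is thus within $3R$ of $\mu$.

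**Running time.** Computing the means takes $O(rd/\varepsilon)$ time. Their pairwise distances and the radii take $O(r^2d)$ time, using linear-time selection. $\square$

## C Proof of Corollary 7.1

**Proof.** Set $c_i=0$ whenever $v_i=0$, and discard these vectors. If none remain, we are done. Otherwise let $T=\sum_i\|v_i\|$, and apply Theorem 5.1 with error $\eta^2$ to the unit vectors $v_i/\|v_i\|$ with weights $\|v_i\|/T$. Their mean is $\sum_iv_i/T$ and their variance is at most $1$. Hence $c_i=Tu_i/\|v_i\|$ satisfies $\|\sum_i(c_i-1)v_i\|\le\eta T$, and the claim follows by Cauchy–Schwarz. $\square$

## D Proof of Theorem 7.2

**Proof.** If $\sigma=0$, all points of positive weight coincide, and we give one of them the weight $\|m\|_1$. Otherwise put $p_i=(q_i-\mu)/\sigma$, $y=(x-\mu)/\sigma$, and
$$v_i=w_i\big(\|p_i\|^2,\ \sqrt2\,p_i,\ 1\big),\qquad z=\big(1,\ -\sqrt2\,y,\ \|y\|^2\big).$$
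Then $\langle v_i,z\rangle=w_i\|p_i-y\|^2$. Since $\sum_iw_ip_i=0$ and $\sum_iw_i\|p_i\|^2=1$, we have
$$\sum_i\|v_i\|=\sum_iw_i(1+\|p_i\|^2)=2,\qquad \|z\|=1+\|y\|^2=\sum_iw_i\|p_i-y\|^2 .$$
The vectors $v_i\in\mathbb{R}^{d+2}$ do not depend on $x$. So Corollary 7.1 with $\eta=\varepsilon/2$ gives, in $O(nd)$ time, a single vector $c$ such that for all $x$,
$$\Big|\sum_i(c_i-1)w_i\|p_i-y\|^2\Big|\le\varepsilon\sum_iw_i\|p_i-y\|^2 .$$
Multiply by $\|m\|_1\sigma^2$ and take $u_i=c_im_i$. $\square$

## E Proof of Corollary 7.3

**Proof.** By translating the rows and $\ell$, assume that the rows of $A$ sum to zero. Let $A_k$ be the rank-$k$ truncation of the SVD of $A$, let $E=A-A_k$, and let $\tau=\|E\|_F$. Let the columns of $U$ be $(1,\dots,1)^T/\sqrt n$ and the left singular vectors of $A_k$ with non-zero singular values. These are at most $k+1$ orthonormal columns, and $U^TE=0$.

Let $b_i^T$ and $t_i^T$ be the $i$th rows of $U$ and $E/\tau$, with $t_i=0$ if $\tau=0$. Define the $O(d^2)$-dimensional vectors
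$$v_i=\big(b_ib_i^T,\ \ b_it_i^T,\ \ \sqrt k\,t_it_i^T,\ \ \|t_i\|^2\big).$$
Since $\sum_i\|b_i\|^2\le k+1$ and $\sum_i\|t_i\|^2\le1$, the triangle and Cauchy–Schwarz inequalities give
$$\sum_i\|v_i\|\le(k+1)+\sqrt{k+1}+\sqrt k+1\le6k .$$
Compute $c$ by Corollary 7.1 with $\eta=\varepsilon/(16k)$, and set $W_{i,i}=\sqrt{c_i}$. The size and time bounds follow.

Now fix $\ell$ and $X$. Put $\Gamma=\|(A-\ell)X\|_F^2$ and $\Pi=I-XX^T$, an orthogonal projection of rank $k$. The columns of $A_k-\ell$ lie in the column space of $U$, so $(A-\ell)X=UH+EX$ for some matrix $H$. We have
$$\Gamma\ge\|H\|_F^2\qquad\text{and}\qquad\Gamma\ge\|AX\|_F^2=\|A-A\Pi\|_F^2\ge\tau^2, \tag{3}$$
where the first inequality holds since $U^TE=0$, the second since $A$ is centered, and the third since $A_k$ is a best approximation of $A$ of rank at most $k$ in the Frobenius norm (Eckart–Young).

The squared norm of the $i$th row of $(A-\ell)X$ is $\|H^Tb_i+\tau X^Tt_i\|^2=\langle v_i,z\rangle$, where
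$$z=\big(HH^T,\ \ 2\tau HX^T,\ \ -\tau^2\Pi/\sqrt k,\ \ \tau^2\big).$$
By (3) and $\|\Pi\|_F=\sqrt k$, we get $\|z\|^2\le(1+4+1+1)\Gamma^2$. Corollary 7.1 therefore bounds the error by
$$\frac{\varepsilon}{16k}\cdot\sqrt7\,\Gamma\cdot6k\le\varepsilon\Gamma. \qquad\square$$
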